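# The Complexity of Approximating Multiobjective Problems with Respect to General Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much the preference information in an ordering cone lowers the approximation factor attainable in polynomial time. Each ordering cone $C\subseteq\mathbb R^p$ is assigned an explicit number $\sigma(C)\in[1,p]$. For minimization problems, polynomially many weighted sum scalarizations yield a $(\sigma(C)+\varepsilon)$-approximation for all cones at once. It is shown that, under the Small-Set Expansion Hypothesis, no factor below $\sigma(C)$ is attainable for the $p$-objective minimum $s$-$t$ cut problem, for any $p$ and any $C$. In particular, the classical factor $p$ for the Pareto cone is optimal. More generally, every closed, monotone approximation guarantee that the supported solutions can fail to provide is intractable for this problem.

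Assuming only $\mathrm P\ne\mathrm{NP}$, the same lower bounds are obtained for specially constructed problems with linear objectives. For two objectives, all relations between the best attainable factors of different cones are determined. Matching upper and lower bounds are also given for maximization problems.

## 1 Introduction

Many combinatorial problems are easy for one objective and hard for several. The standard way to reuse a single-objective algorithm is to apply it to weighted sums of the objectives. For $p$ minimization objectives, this approximates every feasible solution within a factor of essentially $p$. The analysis is tight, since weighted sums only find solutions on the boundary of the convex hull of the image set. This limitation of one method does not tell us whether another polynomial-time method can do better.

Ordering cones offer a natural candidate for such a method. They model partial preferences and range from the Pareto cone, which carries no preference information, to half spaces, which correspond to weighted sums. Herzel, Helfrich, Ruzika, and Thielen [13] show that, for two objectives, approximations for the cones in between yield Pareto approximations at a loss strictly between $1$ and $2$. Their result is structural, and they name the design of polynomial-time algorithms based on such cones as a remaining challenge.

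The value of this approach depends on how much easier a problem becomes when its ordering cone grows. In this article, we answer this question for any fixed number of objectives.

### 1.1 Related Work

Papadimitriou and Yannakakis [18] give fully polynomial-time approximation schemes for several multiobjective problems. They also show that the biobjective minimum $s$-$t$ cut problem has no such scheme unless $\mathrm P=\mathrm{NP}$. Its min-max version is strongly NP-hard for two objectives [1]. It is hard to approximate within $\log^{1-\varepsilon}p$ if $p$ is part of the input [14].

For fixed $p$, we know of no lower bound matching the factor $p$ for undirected cuts. Bicriteria gaps for the related $k$-route cut problem are derived from average-case assumptions in [4]. The closest result is the biclique gap of Manurangsi [16], which assumes the Small-Set Expansion Hypothesis of Raghavendra and Steurer [19]. It can be read as a lower bound of $2-\varepsilon$ for biobjective bipartite vertex cover, and hence for directed cuts with two objectives and the Pareto cone.

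The factor $p+\varepsilon$ for weighted sums is due to Glaßer et al. [8]. Different factors for different objectives are considered in [2, 11], and general scalarizations in [12]. The tightness results of [2, 12] concern the solutions that a given scalarization can produce. Diakonikolas and Yannakakis [5] show that weighted sums efficiently approximate the convex hull of the image set. Related ideas give approximation schemes for minimizing quasiconcave functions of a few linear objectives [9].

Vanderpooten et al. [21] transfer approximations from smaller to larger cones, and [13] treats the opposite direction for two objectives. Enlarged polyhedral cones have recently been used for representing nondominated sets [22].

### 1.2 Our Contribution

Our main result (Theorem 3.1) states that, under the Small-Set Expansion Hypothesis, weighted sums are an optimal approximation method for multiobjective minimum $s$-$t$ cuts. It applies to every closed, monotone notion of approximation. For an ordering cone $C$, the best attainable factor is

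$$\sigma(C)=\sup_{y>0}\ \sum_{i=1}^p\ \max_{w\in C^*\setminus\{0\}}\frac{w_iy_i}{w^\top y},$$

where $C^*$ is the dual cone. The theorem also gives the exact factors for min-max and $\ell_q$-norm cuts. It shows that a monotone homogeneous scalarization admits an approximation scheme if and only if it is quasiconcave.

For a symmetric cone in the plane, $\sigma(C)$ times the loss factor of [13] is exactly $2$. Thus, for cuts, what is gained by enlarging the cone is lost again on returning to the Pareto cone.

Two further results assume only $\mathrm P\neq\mathrm{NP}$. Theorem 3.2 shows that no general method for linear objectives improves on weighted sums. Theorem 3.3 determines how the approximability of a biobjective problem can depend on the cone. In particular, the loss factor of [13] is sharp as a statement about polynomial-time algorithms. Section 4 treats maximization.

The lower bounds are the core of the article. They build on the balanced separator gap of Raghavendra, Steurer, and Tulsiani [20] and on the idea of Dobzinski and Vondrák [6] of hiding a solution in a list-decodable code. The weighted sum algorithm that matches them is known [5].

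## 2 Preliminaries

In this section, we fix the class of problems, introduce the quantity $\sigma(C)$, define a general notion of approximation, and state the complexity assumption.

### 2.1 Multiobjective Optimization and Scalarizations

The number $p\geq2$ of objectives is a constant. We write $y\leqq y'$ for componentwise inequality, $\mathbb R^p_\geqq$ and $\mathbb R^p_>$ for the nonnegative and the positive orthant, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector.

**Definition 2.1.** An instance of a *linear problem* $\Pi$ consists of a ground set $E$ and an implicitly given nonempty family $X$ of subsets of $E$. In the $p$-objective version of $\Pi$, each $e\in E$ also has a cost $c(e)\in\mathbb Q^p_\geqq$, and the *image* of $x\in X$ is $f(x)=\sum_{e\in x}c(e)$. All costs with $f(X)\subseteq\mathbb R^p_>$ are admitted.

Objectives are minimized except in Section 4. We always have $f(X)\subseteq[2^{-L},2^L]^p$ for an easily computed $L$ that is polynomial in the input length.

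For $w\in\mathbb Q^p_>$, the *weighted sum scalarization* $\min_{x\in X}w^\top f(x)$ is an instance of the single-objective version of $\Pi$. A solution that is optimal for some such $w$ is *supported*.

In the *minimum $s$-$t$ cut problem*, $E$ is the edge set of an undirected graph. A solution consists of the edges leaving a vertex set that contains $s$ but not $t$.

### 2.2 Orderings and Cones

An *ordering cone* is a closed convex cone $C\supseteq\mathbb R^p_\geqq$ with $C\cap-\mathbb R^p_\geqq=\{0\}$. Its dual $C^*=\{w:w^\top d\ge0\text{ for all }d\in C\}$ lies in $\mathbb R^p_\geqq$. We have $d\in C$ if and only if $w^\top d\geq0$ for all $w\in C^*$.

**Definition 2.2.** For an ordering cone $C$ and $y\in\mathbb R^p_>$, the *largest share* and the *smallest share* of objective $i$ are

$$\overline\pi_i(y)=\max_{w\in C^*\setminus\{0\}}\frac{w_iy_i}{w^\top y},\qquad \underline\pi_i(y)=\min_{w\in C^*\setminus\{0\}}\frac{w_iy_i}{w^\top y}.$$

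We set $\sigma(C)=\sup_{y\in\mathbb R^p_>}\sum_i\overline\pi_i(y)$.

Since $-e_i\notin C$, we have $\overline\pi_i(y)>0$. Sums of this kind are known as total sensitivities in the theory of coresets [15].

Every ordering cone in the plane has the form

$$C=\{d:\ d_1+a_1d_2\ge0,\ \ a_2d_1+d_2\ge0\}\quad\text{with } a_1,a_2\ge0,\ a_1a_2\le1. \tag{1}$$

We call $\rho(C)=\sqrt{a_1a_2}\in[0,1]$ its *parameter*. In the notation of [13], $a_1=\tan\varphi'$ and $a_2=\tan\varphi$. The symmetric cone of inner angle $\gamma$ has parameter $\tan(\frac\gamma2-\frac\pi4)$.

### 2.3 Approximation

**Definition 2.3.** A *guarantee* is a relation $\preceq$ on $\mathbb R^p_>$ that is closed in $\mathbb R^p_>\times\mathbb R^p_>$ and for which $z'\leqq z\preceq y\leqq y'$ implies $z'\preceq y'$. A set $Q\subseteq X$ is a *$\preceq$-approximation* if, for each $x\in X$, some $x'\in Q$ satisfies $f(x')\preceq f(x)$.

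A guarantee need not be transitive. The main example is the following.

**Definition 2.4.** For an ordering cone $C$ and $\alpha\geq1$, let $z\preceq_{C,\alpha}y$ mean $\alpha y-z\in C$. A $\preceq_{C,\alpha}$-approximation is called an *$\alpha$-approximation with respect to $C$*. The *threshold* $\tau_\Pi(C)$ is the infimum of all $\alpha$ for which such a set can be computed for $\Pi$ in polynomial time.

**Definition 2.5.** A guarantee is *supportable* if, for every finite $Z\subseteq\mathbb R^p_>$ and every $y\in\operatorname{conv}Z$, some $z\in Z$ satisfies $z\preceq y$.

**Lemma 2.1.** *If $\preceq$ is not supportable, there are $m\geq2$ vectors $z^1,\dots,z^m\in\mathbb Q^p_>$ and a rational $\eta\in(0,1)$ such that their mean $y=\frac1m\sum_jz^j$ satisfies*

$$(1-\eta)z^j\not\preceq(1+\eta)y\qquad\text{for } j=1,\dots,m. \tag{2}$$

*Proof.* Take a convex combination that violates Definition 2.5. The complement of $\preceq$ is open. The violation therefore persists when points and coefficients are replaced by nearby rational ones and factors $1\mp\eta$ close to $1$ are inserted. Repeating points makes all coefficients equal. ∎

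A guarantee is supportable exactly if the supported solutions achieve it for every finite image set. Indeed, their images include all vertices of $\operatorname{conv}f(X)+\mathbb R^p_\geqq$, which gives one direction. The image set $\{z^1,\dots,z^m,(1+\eta)y\}$ from Lemma 2.1 gives the other.

### 2.4 Sparse Cuts

The *expansion* of a vertex set in a regular weighted graph is the weight of the edges leaving it, divided by the sum of its degrees. The *Small-Set Expansion Hypothesis* (SSEH) [19] asserts the following: for every $\eta>0$, there is $\delta>0$ such that it is NP-hard to decide whether some set of $\delta|V|$ vertices has expansion at most $\eta$ or all such sets have expansion at least $1-\eta$. For minimization, we use it only through the following problem.

**Definition 2.6.** Let $K>4$ and $\delta\in(0,\frac12]$. An instance of $\mathrm{SC}(K,\delta)$ is a graph with positive rational edge capacities and a positive rational probability measure $\mu$ on its vertex set $V$. Let $\operatorname{cap}(T)$ be the capacity of the edges leaving $T\subseteq V$. The task is to distinguish two cases.

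- *Yes:* some $S\subseteq V$ has $\delta\le\mu(S)\le\frac12$ and $\operatorname{cap}(S)\le\mu(S)$.
- *No:* every $T\subseteq V$ has $\operatorname{cap}(T)\ge K\mu(T)(1-\mu(T))-\delta$.

The next lemma follows from [20, Theorem 3.5], as explained in Appendix A.

**Lemma 2.2.** *Under SSEH, $\mathrm{SC}(K,\frac12)$ is NP-hard for every $K>4$.*

## 3 Results for Minimization Problems

We first determine what weighted sums achieve for a given cone. We then prove matching lower bounds and, finally, compare different cones with each other.

### 3.1 Upper Bounds

The following result is essentially contained in [5]. We include the short proof.

**Proposition 3.1.** *Suppose that the single-objective version of a linear problem has a polynomial-time $\alpha$-approximation algorithm. For every $\varepsilon>0$, a set $Q\subseteq X$ with the following property can be computed in polynomial time: for every supportable guarantee $\preceq$ and every $x\in X$, some $x'\in Q$ satisfies $f(x')\preceq\alpha(1+2\varepsilon)f(x)$.*

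*Proof.* We may take $\varepsilon$ rational. Let $N\geq0$ be the least integer with $(1+\varepsilon)^{-N}\le\varepsilon2^{-2L}/p$. Let $Q$ consist of one $\alpha$-approximate solution for each weight vector in $\{(1+\varepsilon)^{-j}:0\le j\le N\}^p$.

Consider $w\geqq0$ with largest entry $1$, and round its entries up to obtain a grid vector $w'$. Then $w_i\le w_i'\le(1+\varepsilon)w_i+\varepsilon2^{-2L}/p$, so

$$w^\top f(x)\le w'^\top f(x)\le(1+2\varepsilon)\,w^\top f(x)\qquad\text{for all }x\in X. \tag{3}$$

Hence $\min_{x'\in Q}w^\top f(x')\le\alpha(1+2\varepsilon)w^\top f(x)$ for all $w\geqq0$ and $x\in X$. By the separation theorem, $\alpha(1+2\varepsilon)f(x)\in\operatorname{conv}f(Q)+\mathbb R^p_\geqq$. The claim follows from Definitions 2.3 and 2.5. ∎

The set $Q$ does not depend on the guarantee. A continuum of cones, or a cone with irrational data, therefore causes no difficulty.

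**Proposition 3.2.** *The guarantee $\preceq_{C,\alpha}$ is supportable if and only if $\alpha\ge\sigma(C)$.*

*Proof.* Let $\alpha\ge\sigma(C)$ and $y\in\operatorname{conv}Z$. Put $\lambda_i=\overline\pi_i(y)/y_i$. Some $z\in Z$ satisfies $\lambda^\top z\le\lambda^\top y\le\alpha$. For every $w\in C^*\setminus\{0\}$, we have $w/(w^\top y)\leqq\lambda$ and thus $w^\top z\le\alpha w^\top y$. This means that $\alpha y-z\in C$.

Now let $\alpha<\sigma(C)$. Choose $y$ with $\Sigma:=\sum_i\overline\pi_i(y)>\alpha$ and, for small $\eta>0$, put

$$z^i=(1-\eta)\frac{\Sigma}{\overline\pi_i(y)}\,y_ie_i+\eta y .$$

Then $y=\sum_i(\overline\pi_i(y)/\Sigma)z^i$ is a convex combination. If $w$ attains $\overline\pi_i(y)$, then $w^\top z^i\ge(1-\eta)\Sigma\,w^\top y>\alpha w^\top y$. Hence $z^i\not\preceq_{C,\alpha}y$ for all $i$. ∎

**Example 3.1.**

(a) The Pareto cone has $\sigma(\mathbb R^p_\geqq)=p$. Moreover, $\sigma(C)=1$ if and only if $C$ is a half space, since nonparallel weight vectors have different shares, each summing to $1$.

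(b) For the cone (1), put $A_1=a_1y_2/y_1$ and $A_2=a_2y_1/y_2$. Then $\overline\pi_i(y)=1/(1+A_i)$ and $A_1A_2=\rho^2$, so

$$\overline\pi_1(y)+\overline\pi_2(y)=1+\frac{1-\rho^2}{1+\rho^2+A_1+A_2}.$$

The infimum of $A_1+A_2$ over $y$ is $2\rho$. Therefore,

$$\sigma(C)=\frac2{1+\rho(C)}. \tag{4}$$

(c) For $\rho\in[0,1]$, let $C=\{d:d_i+\rho\sum_{j\ne i}d_j\ge0\text{ for all }i\}$, as in [22]. If $\sum_iy_i=1$, then $\overline\pi_i(y)=y_i/((1-\rho)y_i+\rho)$. This is concave in $y_i$, so $\sigma(C)=p/(1+(p-1)\rho)$.

### 3.2 Minimum Cuts

The example behind Lemma 2.1 has only $m+1$ solutions and is trivial to solve. We now reproduce it in a cut problem in which the additional solution is hard to detect.

The network consists of many $s$-$t$ paths whose $j$-th edges have total cost $z^j$. Cutting equally many paths at each position yields the mean $y$. Further edges between the paths ensure that such a mixture is cheap only if it follows a sparse cut.

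**Theorem 3.1.** *Let $\preceq$ be a guarantee that is not supportable. If $\preceq$-approximations for the $p$-objective minimum $s$-$t$ cut problem can be computed in polynomial time, then there is a constant $K$ such that $\mathrm{SC}(K,\delta)$ can be solved in polynomial time for every fixed $\delta$. Under SSEH, this implies $\mathrm P=\mathrm{NP}$.*

*Proof.* Take $z^1,\dots,z^m$, $y$, and $\eta$ from Lemma 2.1. Fix a positive integer $\ell$ with $e^{-\ell}\le\eta/(2m)$, and put

$$\lambda=\frac{\eta}{2m(\ell+1)},\qquad K=\frac4\eta\Big(\frac m\lambda+\ell+1\Big).$$

These constants do not depend on $\delta$. Given an instance $(G,\mu)$ of $\mathrm{SC}(K,\delta)$, we build a network $N_k$ for each $k\in\{1,\dots,\lceil\ell/\delta\rceil\}$.

*The product graph.* Equip $V^k$ with the product measure $\nu=\mu^k$. A *line* is obtained by fixing $k-1$ coordinates, and its *weight* is the product of the measures of the fixed vertices. In each of the $k$ directions, the weights of the lines sum to $1$. On every line, place a copy of $G$ whose capacities are multiplied by the weight of the line. Let $\operatorname{cap}_k$ be the cut function of the resulting graph $G_k$.

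*The network.* The vertices of $N_k$ are $s$, $t$, and the pairs $(j,v)$ with $1\le j\le m-1$ and $v\in V^k$. We write $(0,v)=s$ and $(m,v)=t$. There are two kinds of edges.

- For $1\le j\le m$ and $v\in V^k$, an edge of cost $\nu(v)z^j$ joins $(j-1,v)$ and $(j,v)$.
- For $1\le j\le m-1$ and each edge $\{v,v'\}$ of $G_k$ with capacity $u$, an edge of cost $\lambda u\,y$ joins $(j,v)$ and $(j,v')$.

For fixed $\delta$, these networks have polynomial size. An $s$-$t$ cut $x$ is described by the sets $T_j\subseteq V^k$ of all $v$ for which $(j,v)$ is on the side of $s$. Here $T_0=V^k$ and $T_m=\emptyset$, and

$$f(x)=\sum_{j=1}^m\nu(T_{j-1}\triangle T_j)\,z^j+\lambda\sum_{j=1}^{m-1}\operatorname{cap}_k(T_j)\,y. \tag{5}$$

*Claim 1. For a yes-instance, some $N_k$ has a cut $x^*$ with $f(x^*)\leqq(1+\eta)y$.*

Take $S$ from Definition 2.6 and $k=\lceil\ell/\mu(S)\rceil$. Partition $V^k$ into $2^k$ cells according to which coordinates lie in $S$. Since $\mu(S)\le\frac12$, each cell has measure at most $(1-\mu(S))^k\le e^{-\ell}$. An edge of $G_k$ between different cells is a copy of an edge leaving $S$. Thus, every union $T$ of cells satisfies

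$$\operatorname{cap}_k(T)\le k\operatorname{cap}(S)\le k\mu(S)\le\ell+1.$$

Order the cells arbitrarily. Let $U_j$ be the union of those cells whose predecessors have total measure in $[\frac{j-1}m,\frac jm)$. Then $U_1,\dots,U_m$ partition $V^k$, and $\nu(U_j)\le\frac1m+e^{-\ell}$. For $T_j=U_{j+1}\cup\dots\cup U_m$, formula (5) gives

$$f(x^*)\leqq(1+me^{-\ell})\,y+\lambda m(\ell+1)\,y\leqq(1+\eta)y.$$

*Claim 2. For a no-instance, every cut $x$ of every $N_k$ satisfies $f(x)\geqq(1-\eta)z^j$ for some $j$.*

For $T\subseteq V^k$ and a line $\Lambda$, let $T_\Lambda\subseteq V$ be the trace of $T$ on $\Lambda$. The Efron–Stein inequality [3, Theorem 3.1; 7] bounds the variance of a function of independent variables by the sum of its expected variances in the single coordinates. For the indicator function of $T$, it reads

$$\nu(T)(1-\nu(T))\le\sum_\Lambda\operatorname{weight}(\Lambda)\,\mu(T_\Lambda)(1-\mu(T_\Lambda)).$$

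Applying the no-condition on each line and using $k\delta\le\ell+1$, we obtain

$$\operatorname{cap}_k(T)=\sum_\Lambda\operatorname{weight}(\Lambda)\operatorname{cap}(T_\Lambda)\ge K\nu(T)(1-\nu(T))-(\ell+1).$$

Suppose that $\nu(T_j)\in[\frac\eta2,1-\frac\eta2]$ for some $j$. Then $\operatorname{cap}_k(T_j)\ge K\eta/4-(\ell+1)=m/\lambda$, and (5) yields $f(x)\geqq my\geqq z^1$.

Otherwise, let $j$ be the first index with $\nu(T_j)<\frac\eta2$. Then $j\geq1$ and $\nu(T_{j-1})>1-\frac\eta2$, so (5) yields $f(x)\geqq(1-\eta)z^j$. This proves Claim 2.

*The decision procedure.* Compute a $\preceq$-approximation for each $N_k$. Answer yes if and only if some returned cut $x$ satisfies none of the $m$ inequalities $f(x)\geqq(1-\eta)z^j$.

By Claim 2, this is correct for no-instances. For a yes-instance, Claim 1 shows that some returned cut satisfies $f(x)\preceq f(x^*)\leqq(1+\eta)y$. If also $f(x)\geqq(1-\eta)z^j$, monotonicity would give $(1-\eta)z^j\preceq(1+\eta)y$, contradicting (2). So the answer is again correct.

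The last assertion follows from Lemma 2.2. ∎

Combining Theorem 3.1 with Propositions 3.1 and 3.2 gives the threshold of every cone.

**Corollary 3.1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every ordering cone $C\subseteq\mathbb R^p$, the threshold of the minimum $s$-$t$ cut problem is $\sigma(C)$. It equals $p$ for the Pareto cone, and a polynomial-time approximation scheme exists if and only if $C$ is a half space.*

The main theorem of [13] turns $\alpha$-approximate solutions for the cones of inner angle $\gamma$ into an $\alpha(1+\tan(\frac\gamma2-\frac\pi4))$-approximation for the Pareto cone. By (4), the symmetric one among these cones has threshold $2/(1+\tan(\frac\gamma2-\frac\pi4))$ for cuts. The product of the two factors is $2$ for every $\gamma$.

Theorem 3.1 also applies to guarantees that do not come from cones. Let $g:\mathbb R^p_>\to\mathbb R_>$ be continuous, nondecreasing, positively homogeneous of degree one, and computable in polynomial time to any fixed relative accuracy. Define

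$$\kappa(g)=\sup\Big\{\frac{\min_{z\in Z}g(z)}{g(y)}:\ Z\subseteq\mathbb R^p_>\text{ finite},\ y\in\operatorname{conv}Z\Big\}.$$

**Corollary 3.2.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For $p$-objective $s$-$t$ cuts, the following holds.*

1. *The infimum of the factors within which $g(f(x))$ can be minimized in polynomial time is $\kappa(g)$. An approximation scheme exists if and only if $g$ is quasiconcave.*
2. *For $g=\|\cdot\|_q$ with $1\le q\le\infty$, this infimum is $p^{1-1/q}$. In particular, it is $p$ for the min-max problem.*
3. *An approximation with factor $\alpha_i+\varepsilon$ in objective $i$, for $i=1,\dots,p$, can be computed in polynomial time for every $\varepsilon>0$ if and only if $\sum_i1/\alpha_i\le1$.*

*Proof.* The guarantee $g(z)\le\alpha g(y)$ is supportable exactly if $\alpha\ge\kappa(g)$, and $\kappa(g)=1$ is the definition of quasiconcavity. For the upper bound in 1, select an almost best solution from the set $Q$ of Proposition 3.1. For the lower bound, an $\alpha$-approximate minimizer is a one-element approximation for this guarantee, so Theorem 3.1 applies.

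For 2, any $y\in\operatorname{conv}Z$ admits $z\in Z$ with $\|z\|_q\le\|z\|_1\le\|y\|_1\le p^{1-1/q}\|y\|_q$. The choice $y=\mathbf 1$ and $z^i=(1-\eta)pe_i+\eta\mathbf 1$ with $\eta\to0$ shows that this is tight.

For 3, put $\Sigma=\sum_i1/\alpha_i$ and consider the guarantee that $z_i\le\alpha_iy_i$ for all $i$. If $\Sigma\le1$ and $y\in\operatorname{conv}Z$, some $z\in Z$ has $\sum_iz_i/(\alpha_iy_i)\le1$, so the guarantee is supportable. If $\Sigma>1$, then $y=\mathbf 1$ and $z^i=(1-\eta)\Sigma\alpha_ie_i+\eta\mathbf 1$ with small $\eta$ show that it is not. This remains true after slightly increasing all $\alpha_i$. ∎

### 3.3 Lower Bounds Assuming Only P ≠ NP

We now remove SSEH at the price of using specially constructed problems. Their feasible sets contain many easy solutions and one further solution for each satisfying assignment of a formula. Any cost function that makes such a solution unusually cheap reveals the assignment.

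A *template* consists of vectors $d^1,\dots,d^m\in\mathbb Q^p_\geqq\setminus\{0\}$ and $h\in\mathbb Q^p_>$. Their entries must be at most $\frac12$ and have denominators that are powers of two. This can always be arranged by multiplying all vectors by one positive rational number.

A template defines the following linear problem. An instance is a CNF formula $\psi$ with $k$ variables. Let $q$ be the least power of two that is at least $k^2$ and at least every denominator of the template. Let $\mathbb F$ be the field with $q$ elements, and put $n=q^3$. The ground set consists of $p$ *blocks* $E_1,\dots,E_p$, each a copy of $\mathbb F^3$.

Fix sets $H_i\subseteq\mathbb F$ with $|H_i|=h_iq$. For $\xi\in\{0,1\}^k$, let $P_\xi(u)=\sum_r\xi_ru^{r-1}$, and define $x_\xi$ by

$$x_\xi\cap E_i=\{(u,a,b):aP_\xi(u)+b\in H_i\}.$$

This set has exactly $h_in$ elements in block $i$. There are two kinds of feasible solutions.

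- A *decoy of type $j$* is any set with exactly $d^j_in$ elements in block $i$, for all $i$.
- A *witness* is a set $x_\xi$ such that $\xi$ satisfies $\psi$.

Fix a rational $\varepsilon\in(0,\frac14]$. For a nonnegative scalar cost function $c$, let $\vartheta_i$ be its $\lceil\varepsilon n\rceil$-th largest value on $E_i$. Put $\hat c=\min\{c,\vartheta_i\}$ on $E_i$ and $W_i=\hat c(E_i)$. Elements with $c(e)>\hat c(e)$ are called *heavy*. Each block has fewer than $\varepsilon n$ heavy elements, and

$$\vartheta_i\le W_i/(\varepsilon n). \tag{6}$$

The following lemma is proved in Appendix B.

**Lemma 3.1.** *For a fixed template and fixed $\varepsilon$, one can compute from $c$ in polynomial time a list of assignments such that every unlisted $\xi$ satisfies $|\hat c(x_\xi\cap E_i)-h_iW_i|\le\varepsilon W_i$ for all $i$.*

**Theorem 3.2.** *Let $\preceq$ be a guarantee that is not supportable, and let $\alpha\ge1$ be rational. There is a linear problem with the following properties.*

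1. *Its single-objective version has a polynomial-time $\alpha$-approximation algorithm. For $\alpha=1$, this is an exact algorithm.*
2. *It is NP-hard to compute a set $Q\subseteq X$ such that, for every $x\in X$, some $x'\in Q$ satisfies $f(x')\preceq\alpha f(x)$.*

*Proof.* Take $z^j$, $y$, and $\eta$ from Lemma 2.1. Use the template $d^j=\beta z^j$ and $h=\beta(1+\eta)y/\alpha$ with a suitable scaling factor $\beta$.

For 1, fix $\varepsilon$ so small that $\alpha(h-\varepsilon\mathbf 1)\geqq\beta y$. Return the cheapest solution among all decoys and all listed witnesses.

A cheapest decoy of type $j$ is found by taking the $d^j_in\le n/2$ cheapest elements of each block. None of these is heavy, so its cost is at most $\sum_id^j_iW_i$. Averaging over $j$ shows that some decoy costs at most

$$\sum_i\beta y_iW_i\le\alpha\sum_i(h_i-\varepsilon)W_i\le\alpha\,c(x_\xi)$$

for every unlisted $\xi$. The returned solution is therefore $\alpha$-approximate.

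For 2, give every element of $E_i$ the cost $e_i/(\beta n)$. Decoys of type $j$ have image $z^j$, and witnesses have image $(1+\eta)y/\alpha$. By (2) and monotonicity, $z^j\not\preceq(1+\eta)y$. Hence $Q$ contains a solution with image outside $\{z^1,\dots,z^m\}$ if and only if $\psi$ is satisfiable. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, no general method turns single-objective $\alpha$-approximation algorithms into a factor below $\alpha\sigma(C)$ with respect to $C$.

### 3.4 Comparing Cones for Two Objectives

Weighted sums correspond to an algorithm for half spaces. We now ask what an algorithm for any other cone in the plane implies.

One approximation with respect to one fixed non-Pareto cone gives no Pareto guarantee [13]. For linear problems, however, an *algorithm* for one cone suffices, because rescaling the costs can replace rotating the cone. Part 1 below extends the geometric argument of [13] in this way. Part 2 shows that no further relations hold.

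**Theorem 3.3.** *Let $p=2$.*

1. *For every linear problem $\Pi$, the threshold $\tau_\Pi(C)$ depends only on $\rho=\rho(C)$. Writing it as $\tau_\Pi(\rho)$, we have*
$$\tau_\Pi(\rho')\le\tau_\Pi(\rho)\le\frac{1+\rho'}{1+\rho}\,\tau_\Pi(\rho')\qquad\text{for }0\le\rho\le\rho'\le1. \tag{7}$$
2. *Assume $\mathrm P\ne\mathrm{NP}$. Prescribe rational values $\tau_1,\dots,\tau_r\ge1$ at rational parameters $0\le\rho_1<\dots<\rho_r\le1$ so that (7) holds for each pair. Then some linear problem has $\tau_\Pi(\rho_j)=\tau_j$ for all $j$.*

*Proof.* For 1, let $C$ and $C'$ be given as in (1) by $(a_1,a_2)$ and $(b_1,b_2)$. Let their parameters be $\rho$ and $\rho'$, in either order. Suppose that $\alpha$-approximations with respect to $C'$ are computable in polynomial time. For rational $\varepsilon>0$, put

$$F=(1+\varepsilon)\max\Big\{1,\frac{1+\rho'}{1+\rho}\Big\}.$$

It suffices to compute an $F\alpha$-approximation with respect to $C$. We run the given algorithm on the objectives $(f_1,\theta f_2)$ for several powers $\theta$ of $1+\varepsilon$ and return the union of the results.

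Fix $x\in X$ and $y=f(x)$. Put $R=\theta y_2/y_1$, $B_1=b_1R$, and $B_2=b_2/R$. The run for $\theta$ returns a solution $x'$ whose ratios $\zeta_i=f_i(x')/y_i$ satisfy

$$\zeta_1+B_1\zeta_2\le\alpha(1+B_1),\qquad B_2\zeta_1+\zeta_2\le\alpha(1+B_2).$$

Since $B_1B_2\le1$, the vector $\zeta/\alpha$ lies in the convex hull of $(0,0)$, $(1+B_1,0)$, $(1,1)$, and $(0,1+B_2)$.

For $w\in C^*\setminus\{0\}$, the ratio $w^\top f(x')/w^\top y$ is a convex combination of $\zeta_1$ and $\zeta_2$. By Example 3.1(b), the coefficient of $\zeta_i$ is at most $1/(1+A_i)$. Evaluating at the four points shows that the ratio is at most $F\alpha$, provided that

$$B_i\le G_i:=F(1+A_i)-1\qquad\text{for }i=1,2.$$

This condition means $R\in J:=[b_2/G_2,\,G_1/b_1]$, where $G_1/0=\infty$. By the Cauchy–Schwarz inequality,

$$\sqrt{G_1G_2}\ge(F-1)+F\sqrt{A_1A_2}=F(1+\rho)-1\ge(1+\varepsilon)\rho'.$$

Thus, the right endpoint of $J$ is at least $(1+\varepsilon)^2$ times the left one. Since $G_i\ge\varepsilon$, the interval $J$ contains a point $R_0\in[1/M,M]$, where $M=\max\{1,b_1/\varepsilon,b_2/\varepsilon\}$. It then contains $[R_0/(1+\varepsilon),R_0]$ or $[R_0,(1+\varepsilon)R_0]$.

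Consequently, some power $\theta$ of $1+\varepsilon$ with $|\log_2\theta|\le2L+\log_2((1+\varepsilon)M)$ gives $R\in J$. There are polynomially many such powers, which proves 1.

For 2, we construct for rational $\rho_0\in[0,1]$ and $\tau_0\ge1$ a problem whose threshold equals $\tau_0$ at $\rho_0$ and is at most

$$\max\Big\{1,\ \tau_0\min\Big\{1,\frac{1+\rho_0}{1+\rho}\Big\}\Big\} \tag{8}$$

at every $\rho$. This suffices. The threshold of a disjoint union of finitely many problems is the maximum of their thresholds, and by (7), the bound (8) for $(\rho_i,\tau_i)$ is at most $\tau_j$ at $\rho_j$.

With a suitable scaling factor $\beta$, use the template

$$h=\beta\mathbf 1,\qquad d^1=\beta\tau_0(1+\rho_0)e_1,\qquad d^2=\beta\tau_0(1+\rho_0)e_2,\qquad d^3=\beta\tau_0\mathbf 1.$$

*Lower bound.* Give the elements of the two blocks the costs $(1,\varepsilon)/(\beta n)$ and $(\varepsilon,1)/(\beta n)$, respectively. Consider the cone with $a_1=a_2=\rho_0$. A witness has value $(1+\varepsilon)(1+\rho_0)$ under both weight vectors $(1,\rho_0)$ and $(\rho_0,1)$. Every decoy has value at least $\tau_0(1+\rho_0)$ under one of them. For $1\le\alpha<\tau_0/(1+\varepsilon)$, an $\alpha$-approximation therefore contains a non-decoy if and only if $\psi$ is satisfiable.

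*Upper bound.* Deciding whether some decoy has a prescribed integer cost takes pseudopolynomial time by dynamic programming. For linear problems, such an algorithm yields $(1+\varepsilon)$-approximations for the Pareto cone in polynomial time [18]. Let $Q$ consist of such an approximation of the decoys, together with the witnesses listed by Lemma 3.1 for either objective. Only unlisted witnesses remain to be approximated. Instances with $n\le2/\varepsilon^3$ are solved by enumeration.

Let $W$ be the $2\times2$ matrix whose entry $W_{li}$ is the truncated cost of block $i$ in objective $l$. Every unlisted witness satisfies $f(x_\xi)\geqq(\beta-\varepsilon)W\mathbf 1$.

In block $i$, at least $(1-2\varepsilon)n$ elements are heavy for neither objective. Choose $d^j_in$ of them uniformly at random. In objective $l$, their expected cost is at most $d_i^jW_{li}/(1-2\varepsilon)\le(d^j_i+2\varepsilon)W_{li}$. The variance is at most the sum of the squared costs of the eligible elements, which is at most $W_{li}^2/(\varepsilon n)$ by (6).

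By Chebyshev's inequality, the expectation is exceeded by more than $\varepsilon W_{li}$ with probability at most $1/(\varepsilon^3n)<\frac12$. In each block, some choice is therefore good for both objectives. Hence $Q$ contains solutions $x^1,x^2,x^3$ with $f(x^j)\leqq(1+\varepsilon)W(d^j+3\varepsilon\mathbf 1)$. It follows that

$$f(x^3)\leqq(\tau_0+O(\varepsilon))f(x_\xi),\qquad \frac{f(x^1)+f(x^2)}2\leqq\Big(\frac{\tau_0(1+\rho_0)}2+O(\varepsilon)\Big)f(x_\xi),$$

with constants depending only on the template. By Proposition 3.2 and (4), for any cone with parameter $\rho$, one of $x^1,x^2$ approximates $x_\xi$ within $\tau_0(1+\rho_0)/(1+\rho)+O(\varepsilon)$. This proves (8). ∎

For example, for every rational $\rho\in(0,1]$, some problem has an approximation scheme for the cones of parameter $\rho$ and Pareto threshold exactly $1+\rho$. By Corollary 3.1, minimum cuts attain the right inequality in (7) for all pairs of parameters simultaneously.

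## 4 Results for Maximization Problems

For maximization, $x'$ *$\alpha$-approximates* $x$ with respect to $C$ if $\alpha f(x')-f(x)\in C$. Thresholds are defined as before. Neither supported solutions nor solutions that are optimal for larger cones give a Pareto guarantee in this setting [2, 13]. With respect to a larger cone itself, a finite factor can be attained. It is governed by the smallest shares:

$$\sigma^{\max}(C)=\sup_{y\in\mathbb R^p_>}\ \frac1{\sum_i\underline\pi_i(y)}\in[1,\infty].$$

For $p=2$, we have $\underline\pi_1=1-\overline\pi_2$ and $\underline\pi_2=1-\overline\pi_1$. Hence (4) gives $\sigma^{\max}(C)=(1+\rho)/(2\rho)$.

**Theorem 4.1.** *Let $C\subseteq\mathbb R^p$ be an ordering cone.*

1. *Every linear maximization problem whose single-objective version is solvable in polynomial time has threshold at most $\sigma^{\max}(C)$.*
2. *For $1\le\alpha<\sigma^{\max}(C)$, there is such a problem for which computing an $\alpha$-approximation with respect to $C$ is NP-hard.*
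3. *If $p=2$, SSEH holds, and $\mathrm P\ne\mathrm{NP}$, then the problem whose solutions are the maximal independent sets of a bipartite graph has threshold exactly $\sigma^{\max}(C)$.*

*Proof.* For 1, compute optimal solutions for the grid of Proposition 3.1. By (3) and separation, every $x\in X$ admits $y\in\operatorname{conv}f(Q)$ with $f(x)\leqq(1+2\varepsilon)y$. Put $\lambda_i=\underline\pi_i(y)/y_i$, and choose $z\in f(Q)$ with $\lambda^\top z\ge\lambda^\top y$. Every $w\in C^*\setminus\{0\}$ then satisfies

$$\frac{w^\top z}{w^\top y}\ge\lambda^\top z\ge\frac1{\sigma^{\max}(C)}.$$

For 2, choose $y$ with $\alpha\sum_i\underline\pi_i(y)<1$ and coefficients $\theta_i>\alpha\underline\pi_i(y)$ that sum to $1$. The points $(1-\eta)y_ie_i/\theta_i+\eta y$ have $y$ in their convex hull. For small $\eta$, none of them $\alpha$-approximates $y$. As in Lemma 2.1, we obtain positive rational vectors $z^1,\dots,z^m$, whose mean we again call $y$, and a rational $\eta\in(0,1)$ with $\alpha z^j-(1-\eta)y\notin C$ for all $j$.

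Use the template $d^j=\beta z^j$ and $h=\beta(1-\eta)y$. Hardness follows with the same costs as in Theorem 3.2.

For the single-objective version, choose $\varepsilon\le\min_{i,j}d^j_i$ with $h+\varepsilon\mathbf 1\leqq\beta y$. Put $\Delta=c(E)-\hat c(E)$. A best decoy of type $j$ contains all heavy elements and has value at least $\Delta+\sum_id^j_iW_i$. Thus, some decoy has value at least $\Delta+\sum_i(h_i+\varepsilon)W_i$. By Lemma 3.1, no unlisted witness exceeds this value. An optimal solution is therefore found among the best decoys and the listed witnesses.

For 3, the upper bound follows from 1, since maximum-weight independent sets in bipartite graphs can be found in polynomial time. For the lower bound, we use [16, Lemma 9] after complementing the edges between the two sides. It states that, under SSEH and for every $\delta>0$, the following two cases are NP-hard to distinguish in a bipartite graph with $n$ vertices per side:

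- Some independent set has at least $(\frac12-\delta)n$ vertices on each side.
- No independent set has at least $\delta n$ vertices on each side.

By Example 3.1(b), we can choose a rational $y$ with $\underline\pi_i(y)\le\frac\rho{1+\rho}+\delta$ for $i=1,2$. Give the vertices on side $i$ the weight $y_ie_i/n$. Add an isolated vertex of weight $\delta y$, so that all images are positive.

In the first case, some solution $x^*$ has image at least $(\frac12-\delta)y$. A solution $x$ with fewer than $\delta n$ vertices on one side has $f(x)\leqq y_ie_i+2\delta y$ for some $i$. It therefore satisfies $w^\top f(x)\le(\frac\rho{1+\rho}+3\delta)w^\top y$ for some $w\in C^*\setminus\{0\}$. For $\alpha<\sigma^{\max}(C)$ and small $\delta$, such a solution does not $\alpha$-approximate $x^*$. Hence an $\alpha$-approximation contains a set with at least $\delta n$ vertices on each side exactly in the first case. ∎

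## 5 Conclusions and Additional Notes

The number $\sigma(C)$ measures how well a linear minimization problem with a tractable single-objective version can be approximated with respect to $C$ in the worst case. Under SSEH, minimum $s$-$t$ cuts realize this worst case for all cones and all numbers of objectives. For this problem, any finite example that refutes a guarantee for the supported solutions is also a hardness proof. Other problems can profit from intermediate cones, and Theorem 3.3 describes the possible behavior for two objectives.

The lower bounds for cuts are conditional. By Theorem 3.1, SSEH can be replaced by the assumption that, for every $K$, the problem $\mathrm{SC}(K,\delta)$ is NP-hard for some $\delta>0$. A recent preprint [17] claims NP-hardness of approximating uniform sparsest cut within every constant. Its main theorem gives no lower bound on the size of the sparse set, so it does not imply this assumption as stated, and we do not use it. A version with sparse sets of linear size would establish Corollaries 3.1 and 3.2 under $\mathrm P\ne\mathrm{NP}$ alone.

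Two further questions remain open. One is the analogue of Theorem 3.3 for three or more objectives. The other is whether a classical maximization problem attains $\sigma^{\max}(C)$ for all cones when $p\ge3$.

## Appendix A – Proof of Lemma 2.2

For a weighted graph, let $\mu$ be the stationary measure of its random walk. Let $b(T)$ be the probability that one stationary step starts in $T$ and ends outside $T$. This is a cut function.

Theorem 3.5 of [20], applied with two parts, states that under SSEH the following cases are NP-hard to distinguish for all $\varepsilon,\gamma>0$.

- Some $S$ has $\mu(S)=\frac12$ and $b(S)\le(\varepsilon+o(\varepsilon))\mu(S)$.
- Every $T$ has $b(T)\ge\Pr[Y\ge a,\ Y'<a]-\gamma$. Here $Y,Y'$ are jointly Gaussian standard variables with correlation $1-\varepsilon/2$, and $a$ is defined by $\Pr[Y\ge a]=\mu(T)$.

Take a small rational $\varepsilon$ and $\gamma=\varepsilon$. Let $\omega=\arccos(1-\varepsilon/2)\ge\sqrt\varepsilon$ and $r=\lceil\pi/(2\omega)\rceil\le2/\sqrt\varepsilon$. For independent standard Gaussians $Z,Z'$, put $Y_j=Z\cos(j\omega)+Z'\sin(j\omega)$.

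Consecutive pairs $(Y_j,Y_{j+1})$ are distributed as $(Y,Y')$, while $Y_0$ and $Y_r$ have nonpositive correlation. Therefore,

$$\mu(T)(1-\mu(T))\le\Pr[Y_0\ge a,\ Y_r<a]\le r\Pr[Y\ge a,\ Y'<a].$$

Now set $\operatorname{cap}=b/(2\varepsilon)$. In the first case, $\operatorname{cap}(S)\le\mu(S)$. In the second case, every $T$ satisfies

$$\operatorname{cap}(T)\ge\frac{\mu(T)(1-\mu(T))}{4\sqrt\varepsilon}-\frac12 .$$

For $\varepsilon\le(4K)^{-2}$, this is an instance of $\mathrm{SC}(K,\frac12)$. ∎

## Appendix B – Proof of Lemma 3.1

We use the polynomial reconstruction theorem of Guruswami and Sudan [10]: given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kN}$ of them can be listed in time polynomial in $N$, $k$, and $|\mathbb F|$. The points may share first coordinates.

If $k<16/\varepsilon^8$, we list all assignments. Otherwise, we treat each block $E_i$ separately and unite the lists. If $\vartheta_i=0$, there is nothing to show. So let $g=\hat c/\vartheta_i$, which maps $\mathbb F^3$ to $[0,1]$. For $u,v\in\mathbb F$, define

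$$\chi_v(a,b)=[av+b\in H_i]-h_i,\qquad D(u,v)=\frac1{q^2}\sum_{a,b}g(u,a,b)\chi_v(a,b),$$

where the bracket denotes an indicator. Then

$$\hat c(x_\xi\cap E_i)-h_iW_i=n\vartheta_i\cdot\frac1q\sum_uD(u,P_\xi(u)). \tag{9}$$

For $v\ne v'$, the map $(a,b)\mapsto(av+b,av'+b)$ is a bijection of $\mathbb F^2$. The functions $\chi_v$ are therefore pairwise orthogonal under the uniform measure, and their norms are at most $1$. Bessel's inequality gives $\sum_vD(u,v)^2\le1$ for each $u$. Hence the set

$$\mathcal P=\{(u,v):|D(u,v)|>\varepsilon^2/2\},$$

which can be computed in polynomial time, has $N\le4q/\varepsilon^4$ points.

Suppose that $\xi$ violates the inequality of the lemma. By (6) and (9), the average of $|D(u,P_\xi(u))|$ over $u$ exceeds $\varepsilon^2$. Since $|D|\le1$, the polynomial $P_\xi$ passes through more than $\varepsilon^2q/2$ points of $\mathcal P$. From $q\ge k^2\ge16k/\varepsilon^8$, we obtain $\varepsilon^2q/2\ge\sqrt{kN}$. Thus, the reconstruction algorithm lists $P_\xi$, and $\xi$ can be read off from its coefficients. ∎
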